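# Optimal estimation of eigenvalues and other functionals of large volatility matrices for Itô processes with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large volatility matrices are often used through a few functionals, such as leading eigenvalues, entries of the inverse and the log-determinant. This paper finds the minimax rates for such functionals when a $p$-dimensional Itô process with general stochastic volatility is observed with measurement errors at $n$ times. For sparse matrix estimation, constant volatility is known to be least favorable. We show that this fails for functionals, by a power of the dimension. For $p$ up to nearly $\sqrt n$, the minimax rate is $p^{3/8}n^{-1/4}$ for a separated largest eigenvalue and $(p/n)^{1/4}$ for a linear spectral statistic. For the leading eigenvalue with an $s$-sparse eigenvector, and for a diagonal entry of a sparse precision matrix, it is $(s\log p)^{3/8}n^{-1/4}+s\log p/\sqrt n$, and $p$ may far exceed $n$. The unstructured rates follow from general bounds in terms of the size of the set of gradients of the functional. Optimal estimators must use frequencies above the usual order $\sqrt n$.

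## 1. Introduction

Itô processes are the standard model for asset prices and for many other systems that move randomly in continuous time. Such systems are recorded at discrete times, and at high frequencies the records carry measurement errors. Their co-movement is described by the integrated volatility matrix $\Gamma$. In applications the object of interest is often one number computed from $\Gamma$: the variance of a principal component, the risk of the minimum variance portfolio, or a measure of overall dependence. This paper asks how well these numbers can be estimated.

In fixed dimension the optimal rate is $n^{-1/4}$ [Gloter and Jacod (2001), Zhang (2006), Jacod et al. (2009)]. Large sparse matrices were studied by Wang and Zou (2010), and Tao, Wang and Zhou (2013) found the minimax rate under matrix norms. They showed that constant volatility is least favorable and that this submodel has about $\sqrt n$ informative frequencies. Their rate is therefore that of covariance estimation from $\sqrt n$ Gaussian vectors. Kim and Wang (2016) obtained a corresponding result for sparse eigenspaces.

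Less is known about functionals. Tao, Wang and Zhou (2013, Remark 2) bound the error in the eigenvalues by the spectral norm error, and we know of no better bound for general Itô processes. Zheng and Li (2011), Xia and Zheng (2018) and Shen, Yao and Li (2019) correct sample eigenvalues when the volatility is a scalar process times a fixed matrix. Koike (2020) identifies the general difficulty: $\Gamma$ is random and may depend on the sampling error, so the linear term in the expansion of a functional is not a martingale. He treats precision matrices for noiseless data by Malliavin calculus.

We show that this difficulty changes the optimal rate, and we determine the new rate up to constants. The first four rows below assume $p\log^2p\le c_*\sqrt n$ for a small constant $c_*$.

| Functional | Attainable under constant volatility | Minimax rate for Itô processes |
|---|---|---|
| Largest eigenvalue | $n^{-1/4}$ | $p^{3/8}n^{-1/4}$ |
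| Mean of the $r$ largest eigenvalues | $r^{-1/2}n^{-1/4}$ | $p^{3/8}r^{-1/8}n^{-1/4}$ |
| $p^{-1}\operatorname{tr}f(\Gamma)$ | $p^{-1/2}n^{-1/4}$ | $(p/n)^{1/4}$ |
| $u^\top f(\Gamma)u$ | $n^{-1/4}$ | $p^{3/8}n^{-1/4}$ |
| Sparse leading eigenvalue or $(\Gamma^{-1})_{11}$ | $n^{-1/4}+\frac{s\log p}{\sqrt n}$ | $(s\log p)^{3/8}n^{-1/4}+\frac{s\log p}{\sqrt n}$ |

The exponent $3/8$ has a simple origin. A matrix estimator built on $M\ge\sqrt n$ time blocks has a sampling error of order $M^{-1/2}$ per entry and a noise error of order $M^{3/2}/n$. Future volatility can react to the first error, but not to the second. If the gradient of the functional ranges over a set of effective dimension $d$, it can align with the sampling error and magnify it by $\sqrt d$. Balancing $\sqrt{d/M}$ against $M^{3/2}/n$ gives $M\asymp\sqrt n\,d^{1/4}$ and the rate $d^{3/8}n^{-1/4}$. At this scale the matrix estimator can be far too noisy to plug in, so we combine many scales in a truncated Taylor expansion.

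The lower bound takes three steps. First, we build processes whose later volatility is chosen after $M$ Brownian coordinates of an initial period are known. Second, we construct two initial volatility matrices that have the same joint law with these coordinates, and that are close enough for the noise to hide their difference at higher frequencies. Third, we choose the later volatility so that the gradient points along this difference.

The problem is related to functional estimation from i.i.d. data. There, bias correction gives dimension-free rates for smooth functionals of a covariance matrix [Koltchinskii (2021)], for sparse precision matrices [Ren et al. (2015)] and for sparse principal components [Janková and van de Geer (2021)]. Our expansion with independent factors follows Koltchinskii and Li (2023). Its truncation is the sparse grid idea of Smolyak (1963), and Robins et al. (2008) use a related truncation. Our basic matrix estimator is a pre-averaged form of the estimator of Zhou (1996). The link between selection bias and information appears in Russo and Zou (2016), and dimension-dependent losses occur in regression with adaptively collected data [Khamaru et al. (2021), Lin et al. (2023)].

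Section 2 describes the model and the estimators. Section 3 gives the upper bounds, and Section 4 gives the lower bounds and the optimal rates. The main proofs are in Section 5, and technical proofs are in the Appendix.

## 2. Volatility functional estimation

### 2.1. The model set-up

Let $X$ be a $p$-dimensional Itô process, observed with errors at $t_\ell=\ell/n$:
$$
dX(t)=\mu_t\,dt+\sigma_t^\top dB_t,\qquad Y_\ell=X(t_\ell)+\varepsilon_\ell,\quad \ell=1,\dots,n. \tag{1}
$$
Here $B$ is a standard Brownian motion on a filtered probability space, and $\mu,\sigma$ are predictable. Put $\gamma(t)=\sigma_t^\top\sigma_t$ and $\Gamma=\int_0^1\gamma(t)\,dt$. We estimate $T(\Gamma)$, knowing that $\Gamma$ lies in a closed set $\mathcal G$ of symmetric matrices.

Fix $0<c_0<c_2$ and a non-affine function $f$ that is real analytic on a neighborhood of $[c_0,c_2]$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Gamma$. We consider five problems.

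- **F1.** $T=r^{-1}\sum_{i\le r}\lambda_i$, where $1\le r\le p/2$. The set $\mathcal G$ is given by $0\preceq\Gamma\preceq c_2I$ and $\lambda_r-\lambda_{r+1}\ge c_0$.
- **F2.** $T=p^{-1}\operatorname{tr}f(\Gamma)$, with $\mathcal G$ given by $c_0I\preceq\Gamma\preceq c_2I$.
- **F3.** $T=u^\top f(\Gamma)u$ for a fixed unit vector $u$, with $\mathcal G$ as in F2.
- **F4.** Problem F1 with $r=1$, where the leading eigenvector has at most $s$ nonzero entries.
- **F5.** $T=(\Gamma^{-1})_{11}$, where $c_0I\preceq\Gamma\preceq c_2I$ and the first column of $\Gamma^{-1}$ has at most $s$ nonzero entries.

Problem F2 includes the normalized log-determinant. In F3 with $f(x)=1/x$ and $u=p^{-1/2}(1,\dots,1)^\top$, the minimum portfolio variance is $1/(pT)$.

### 2.2. Estimators

The errors will be $m$-dependent. A *grid of step $h$* consists of the indices $\ell=(m+1)i\le n$ with $i$ in one residue class modulo $h$. For $M\ge4$ let $I_b=((b-1)/M,b/M]$. Let $\bar Y_b(\tau)$ be the average of the $Y_\ell$ with $\ell$ in the grid $\tau$ and $t_\ell\in I_b$. For two disjoint grids of the same step, define
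$$
\widehat\Gamma_M=\operatorname{sym}\sum_{b=2}^{M-2}\big[\bar Y_{b+1}(\tau)-\bar Y_b(\tau)\big]\big[\bar Y_{b+2}(\tau')-\bar Y_{b-1}(\tau')\big]^\top, \tag{2}
$$
where $\operatorname{sym}H=(H+H^\top)/2$.

Put $M_\nu=2^\nu\lceil\sqrt n\rceil$. The pilot $\widehat\Gamma^0$ is (2) with $M=M_0$ and residues $1,3$ modulo $4$. Let $\widetilde\Gamma$ be a closest point of $\mathcal G$ to $\widehat\Gamma^0$ in spectral norm. All ties are broken measurably.

For a smooth $T$, let $T_j$ be its $j$th derivative at $\widetilde\Gamma$ divided by $j!$. With $d$ as in condition A3 below, put
$$
A=\lceil\tfrac14\log_2d\rceil,\qquad J=\lceil\log_2p\rceil .
$$
For each $j\le J$, arrange the $2j$ even residues modulo $4j$ into $j$ pairs, and let $\widehat\Gamma^i_M$ be (2) for the $i$th pair. Suppressing $j$, write
$$
\Delta^i_0=\widehat\Gamma^i_{M_0}-\widetilde\Gamma,\qquad \Delta^i_\nu=\widehat\Gamma^i_{M_\nu}-\widehat\Gamma^i_{M_{\nu-1}}\quad(1\le\nu\le A).
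$$
The estimator is
$$
\widehat T=T(\widetilde\Gamma)+\sum_{j=1}^J\ \sum_{\substack{\nu_1,\dots,\nu_j\ge0\\ \nu_1+\dots+\nu_j\le A}}T_j\big[\Delta^1_{\nu_1},\dots,\Delta^j_{\nu_j}\big]. \tag{3}
$$

In the sparse problems, $T(\Gamma)=\max_{w\in\mathcal W}\Phi(w,\Gamma)$. For F4, $\Phi=w^\top\Gamma w$ and $\mathcal W$ is the set of $s$-sparse unit vectors. For F5, $\Phi=2w_1-w^\top\Gamma w$ and $\mathcal W$ is the set of $s$-sparse vectors of length at most $1/c_0$. We use
$$
\widehat w\in\arg\max_{w\in\mathcal W}\Phi(w,\widehat\Gamma^0),\qquad \widehat T=\Phi(\widehat w,\widehat\Gamma_M),\qquad M=\big\lceil\sqrt n\,(s\log p)^{1/4}\big\rceil, \tag{4}
$$
where $\widehat\Gamma_M$ uses the even residues modulo $4$.

## 3. Asymptotic theory for the functional estimators

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Put $\langle H,H'\rangle=\sum_{i,j}H_{ij}H'_{ij}$ and $|\xi|_q=(E\|\xi\|^q)^{1/q}$. The gradient $\nabla T$ is the symmetric matrix that represents the derivative of $T$ under this pairing.

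Positive constants $c,C$ may change from line to line. They depend only on the fixed constants in the problems and conditions, and on $f$. All statements hold for sufficiently large $n$.

**A1.** The sequence $(\varepsilon_\ell)$ is independent of $X$ and is $m$-dependent for a fixed $m\ge0$. For a fixed $\kappa>0$, we have $E\exp(v^\top\varepsilon_\ell)\le\exp(\kappa^2\|v\|^2/2)$ for all $v$ and $\ell$.

**A2.** Every coordinate of $\mu_t$ is bounded in absolute value by $c_1$, and $\|\gamma(t)\|\le c_2$.

**A3.** For a fixed $\rho>0$, let $\mathcal G_\rho$ be the set of complex symmetric matrices at spectral distance less than $\rho$ from $\mathcal G$. The functional $T$ extends holomorphically to $\mathcal G_\rho$ and is real on real matrices. There are $L>0$ and $1\le d\le p^2$ such that
$$
\sup_{\mathcal G}|T|\le c_3L\sqrt p,\qquad \sup_{\mathcal G_\rho}\|\nabla T\|_F\le c_3L,\qquad E\sup_{\Theta\in\mathcal G_\rho}|\langle\nabla T(\Theta),G\rangle|\le c_3L\sqrt d,
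$$
where $G$ has i.i.d. standard normal entries. Either $d\ge p$ or $c_1=0$.

**A4.** $p\ge2$ and $p\log^2p\le c_*\sqrt n$ for a sufficiently small constant $c_*$.

**A5.** $2\le s\le p^\beta$ for a fixed $\beta<1/2$, and $s\log p\le\sqrt n$.

The numbers $L$ and $d$ may vary with $n$ and $p$. They measure the size and the effective dimension of the set of gradients. Conditions A1 and A2 require no smoothness of the volatility, no restriction on leverage and no knowledge of the noise covariance. They are stronger than the coordinatewise bounds of Tao, Wang and Zhou (2013) in that they hold in every direction, which excludes pervasive factors.

Let $\mathcal P(\mathcal G)$ be the class of models (1) that satisfy A1 and A2 and have $\Gamma\in\mathcal G$ almost surely.

**Theorem 1.** *Under A3 and A4, the estimator (3) satisfies*
$$
\sup_{\mathcal P(\mathcal G)}|\widehat T-T(\Gamma)|_2\le CL\,d^{3/8}n^{-1/4}.
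$$

**Theorem 2.** *In F4 and F5, under A5, the estimator (4) satisfies*
$$
\sup_{\mathcal P(\mathcal G)}|\widehat T-T(\Gamma)|_2\le C\Big\{(s\log p)^{3/8}n^{-1/4}+\frac{s\log p}{\sqrt n}\Big\}.
$$

**Remark 1.** In F1–F3, the spectral norm bound for the plug-in estimator is $\sqrt p\,n^{-1/4}$. Theorem 1 improves this by the factor $p^{1/8}$ for the largest eigenvalue and by $p^{1/4}$ for linear spectral statistics. Condition A4 covers, up to logarithms, the range in which the plug-in bound tends to zero. We do not treat larger $p$ without sparsity. We also do not address computation; the maximization in (4) is combinatorial.

## 4. Optimal convergence rate

Let $\mathcal R=\inf_{\check T}\sup_{\mathcal P(\mathcal G)}|\check T-T(\Gamma)|_2$, where the infimum is over all estimators based on $Y_1,\dots,Y_n$. Let $\mathcal R_0$ be the same risk over the submodel with $X(0)=0$, zero drift, nonrandom constant volatility and i.i.d. $N(0,\kappa^2I)$ errors. Put
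$$
(L,d)=(r^{-1/2},pr)\ \text{in F1},\qquad (p^{-1/2},p^2)\ \text{in F2},\qquad (1,p)\ \text{in F3}. \tag{5}
$$

**Theorem 3.**

*(a) Under A4,*
$$
\mathcal R\asymp p^{3/8}r^{-1/8}n^{-1/4}\ \text{in F1},\qquad \mathcal R\asymp(p/n)^{1/4}\ \text{in F2},\qquad \mathcal R\asymp p^{3/8}n^{-1/4}\ \text{in F3}.
$$

*(b) In F4 and F5, under A5,*
$$
\mathcal R\asymp(s\log p)^{3/8}n^{-1/4}+\frac{s\log p}{\sqrt n}.
$$

*(c) In the setting of (a), $\mathcal R_0\le CLn^{-1/4}$. In the setting of (b), $\mathcal R_0\le C(n^{-1/4}+s\log p/\sqrt n)$.*

**Remark 2.** The lower bounds use zero drift and Gaussian errors of known variance. The volatility paths are uniformly positive definite and infinitely differentiable, with each derivative bounded in spectral norm uniformly in $n$ and $p$. Hence smoothness in time cannot restore the constant volatility rates. What the construction exploits is a sensitive dependence of volatility on the past.

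**Remark 3.** The lower bound in (b) uses matrices for which every row of $\Gamma$ and of $\Gamma^{-1}$ has at most $s$ nonzero entries. It therefore holds within the sparsity class of Tao, Wang and Zhou (2013). When $p\to\infty$, no estimator in F4 or F5 is uniformly $n^{1/4}$-consistent, even for $s=2$.

### 4.1. Model transformation

We reduce the lower bound to the construction of a coupling. Fix $0<\alpha_1<\alpha_2<c_2$. Choose $t_*\in(0,1)$ and smooth probability densities $g_1,g_2$ on $[0,1]$ such that $g_1$ is positive exactly on $[0,t_*)$, $g_2$ vanishes on $[0,t_*]$, and $\alpha_2\max g_2<c_2$. Then choose $0<\theta<\min(1,\alpha_1/2)$ with
$$
\theta+\alpha_2\max g_2\le c_2,\qquad \theta(1+2\max g_1)\le c_2 .
$$

Call a random triple $(\Sigma,Z,\Lambda)$ *admissible* if:

- $\Sigma$ is positive definite;
- given $\Sigma$, the vectors in $Z=(Z_1,\dots,Z_M)$ are i.i.d. $N(0,\Sigma)$;
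- $\alpha_1I\preceq\Lambda\preceq\alpha_2I$.

The dependence of $\Lambda$ on $(\Sigma,Z)$ is arbitrary. Section 5.2 attaches to each such triple an Itô process with
$$
\gamma(t)=\theta I+\theta g_1(t)\Sigma+g_2(t)(\Lambda-2\theta I),\qquad \Gamma=\Lambda+\theta(\Sigma-I). \tag{6}
$$

An estimator is *$M$-compressed* if it is a function of $M$ vectors $\sum_\ell w_{b\ell}Y_\ell$, $b\le M$, with nonrandom real weights. Examples are functions of $M$ block averages or of $M$ discrete sine coefficients.

**Proposition 4.** *There is a constant $c_4>0$ with the following property. Let $M\le n$, and let $(\Sigma_i,Z^i,\Lambda)$, $i=0,1$, be admissible triples on one probability space, with the same $\Lambda$. Put $\Gamma_i=\Lambda+\theta(\Sigma_i-I)$. Suppose that, for some $\eta\in(0,1]$, $\Gamma_i\in\mathcal G$ whenever $\|\Sigma_i-I\|\le\eta$. Let $\mathcal E$ be the event that*
$$
Z^0=Z^1,\quad \max_i\|\Sigma_i-I\|\le\eta,\quad |T(\Gamma_1)-T(\Gamma_0)|\ge2\delta,\quad \|\Sigma_1-\Sigma_0\|_F\le c_4\frac{M^{3/2}}n .
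$$
*Then every estimator satisfies*
$$
\sup_{\mathcal P(\mathcal G)}P(|\check T-T(\Gamma)|\ge\delta)\ge P(\mathcal E)/4 .
$$
*For $M$-compressed estimators, the last requirement in $\mathcal E$ can be omitted.*

### 4.2. Lower bound

The general lower bound requires the gradient to take many separated values.

**A6.** For fixed $\upsilon\in(0,1]$ and $0<\alpha_1<\alpha_2<c_2$, there are $N\ge e^{\upsilon d}$ matrices with $\alpha_1I\preceq\Lambda_k\preceq\alpha_2I$ and
$$
\|\nabla T(\Lambda_k)-\nabla T(\Lambda_l)\|_F\ge\upsilon L\qquad(k\ne l).
$$
Every real symmetric matrix within spectral distance $\upsilon$ of some $\Lambda_k$ belongs to $\mathcal G$.

**Theorem 5.** *Under A3, A4 and A6,*
$$
\inf_{\check T}\sup_{\mathcal P(\mathcal G)}P\big(|\check T-T(\Gamma)|\ge cL\,d^{3/8}n^{-1/4}\big)\ge c,
$$
*and hence $\mathcal R\asymp L\,d^{3/8}n^{-1/4}$. For $M$-compressed estimators with $\sqrt n\le M\le n$, the same probability bound holds with threshold $cL\sqrt{d/M}$.*

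**Remark 4.** In F1–F3, $L\sqrt d=\sqrt p$. Thus an estimator based on the first $O(\sqrt n)$ sine coefficients cannot improve on the plug-in bound. At least a constant multiple of $\sqrt n\,d^{1/4}$ coefficients is needed, although almost all of them are dominated by noise when $d$ is large.

## 5. Proofs

In the proofs of Theorems 1 and 5 we rescale $T$ so that $L=1$. For a real matrix $H$, put
$$
\|H\|_T=\sup_{\Theta\in\mathcal G_\rho}|\langle\nabla T(\Theta),H\rangle|,
$$
so that $\|H\|_T\le C\|H\|_F\le C\sqrt p\,\|H\|$.

### 5.1. Proofs of Theorems 1 and 2

Let $\bar\Gamma_M$ be (2) with $X(t_\ell)$ in place of $Y_\ell$. The next two propositions are proved in the Appendix. Both assume A1, A2 and
$$
M\ge\sqrt n,\qquad 2(m+1)hM\le n,\qquad q\ge2,\qquad p+q\le10M, \tag{7}
$$
where $h$ is the step of the grids.

**Proposition 6.** *We have $|\bar\Gamma_M-\Gamma|_q\le C\sqrt{(p+q)/M}$. If A3 holds with $L=1$, then also*
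$$
\big|\,\|\bar\Gamma_M-\Gamma\|_T\big|_4\le C\sqrt{d/M}.
$$

**Proposition 7.** *We have $|\widehat\Gamma_M-\bar\Gamma_M|_q\le C\sqrt{p+q}\;hM^{3/2}/n$. Moreover, there is a function $\xi$ of $X$ with $|\xi|_q\le C$ such that, for every real symmetric $H$,*
$$
E\big[\langle H,\widehat\Gamma_M-\bar\Gamma_M\rangle^2\,\big|\,X\big]^{1/2}\le\xi\,\|H\|_F\,hM^{3/2}/n .
$$

*Proof of Theorem 1.* Put $\varpi=\sqrt p\,n^{-1/4}$. Then $A\le J\le p$ and $\varpi J\le C\sqrt{c_*}$. We use only $q\le8p$, $h\le4J$ and $M\le C\sqrt{pn}$, so (7) holds. Let $D=\Gamma-\widetilde\Gamma$. Since $\|D\|\le2\|\widehat\Gamma^0-\Gamma\|$, Propositions 6 and 7 give $|D|_q\le C\varpi$.

Apply Cauchy's estimate to $\langle\nabla T(\widetilde\Gamma+\sum_{i=2}^jz_iH_i),H_1\rangle$ on the polydisc $|z_i|\le\rho/(j\|H_i\|)$. As $j!\ge(j/e)^j$, we obtain
$$
|T_j[H_1,\dots,H_j]|\le C^j\|H_1\|_T\prod_{i=2}^j\|H_i\|. \tag{8}
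$$
By symmetry, any argument can play the role of $H_1$.

Define $\bar\Delta^i_\nu$ like $\Delta^i_\nu$, with $\bar\Gamma^i$ in place of $\widehat\Gamma^i$ and with $\widetilde\Gamma$ unchanged. Put also $\bar\Delta^i_{A+1}=\Gamma-\bar\Gamma^i_{M_A}$, so that $\sum_{\nu=0}^{A+1}\bar\Delta^i_\nu=D$. For $\boldsymbol\nu\in\{0,\dots,A+1\}^j$, write $|\boldsymbol\nu|=\sum_i\nu_i$ and $\bar\Delta_{\boldsymbol\nu}=(\bar\Delta^1_{\nu_1},\dots,\bar\Delta^j_{\nu_j})$, and define $\Delta_{\boldsymbol\nu}$ likewise. Multilinearity gives
$$
\widehat T-T(\Gamma)=-\mathrm{Rem}+\sum_{j=1}^J(\mathsf N_j-\mathsf S_j),
$$
where
$$
\mathrm{Rem}=T(\Gamma)-T(\widetilde\Gamma)-\sum_{j=1}^JT_j[D,\dots,D],
$$
$$
\mathsf S_j=\sum_{|\boldsymbol\nu|>A}T_j[\bar\Delta_{\boldsymbol\nu}],\qquad \mathsf N_j=\sum_{|\boldsymbol\nu|\le A}\big(T_j[\Delta_{\boldsymbol\nu}]-T_j[\bar\Delta_{\boldsymbol\nu}]\big).
$$

*Step 1: The remainder.* We have $|\mathrm{Rem}|\le\sqrt p\,(C\|D\|)^{J+1}$. When $\|D\|$ is below a small constant, this follows by summing the tail of the Taylor series with (8). Otherwise it follows by bounding each term of Rem with (8) and $\sup_{\mathcal G}|T|\le C\sqrt p$. For small $c_*$ we get
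$$
|\mathrm{Rem}|_2\le\sqrt p\,(C\varpi)^{J+1}\le C\sqrt p\,\varpi\,2^{-J}\le Cn^{-1/4}.
$$

*Step 2: The sampling error.* Proposition 6 and the bound on $D$ give $|\bar\Delta^i_\nu|_q\le C\varpi2^{-\nu/2}$. For $\nu\ge1$, Proposition 6 also gives
$$
\big|\,\|\bar\Delta^i_\nu\|_T\big|_4\le C\sqrt d\,n^{-1/4}2^{-\nu/2}.
$$
Each term of $\mathsf S_j$ has an index $\nu_i\ge1$. Use the seminorm in (8) at that index, and apply Hölder's inequality with exponent $4j$ for the other factors. The term then has $|\cdot|_2$ norm at most $C^j\sqrt d\,n^{-1/4}\varpi^{j-1}2^{-|\boldsymbol\nu|/2}$. For each of the $(A+2)^{j-1}$ choices of $\nu_1,\dots,\nu_{j-1}$, the sum over $\nu_j$ is geometric. Hence
$$
|\mathsf S_j|_2\le C(C\varpi J)^{j-1}\sqrt d\,2^{-A/2}n^{-1/4}.
$$

*Step 3: The noise.* By Propositions 6 and 7, both $|\Delta^i_\nu|_q$ and $|\bar\Delta^i_\nu|_q$ are at most $Cj\varpi2^{3\nu/2}$. Replace the arguments one at a time. This writes each term of $\mathsf N_j$ as a sum of $j$ expressions $\langle H,\Delta^i_{\nu_i}-\bar\Delta^i_{\nu_i}\rangle$.

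The matrix $H$ depends only on $X$ and on the errors outside the $i$th pair of grids. By (8), $\|H\|_F$ is at most $C^j$ times the product of the spectral norms of the other arguments. The errors at multiples of $m+1$ are mutually independent, so Proposition 7 applies conditionally on $X$ and $H$. By Hölder's inequality, each expression has $|\cdot|_2$ norm at most
$$
(Cj)^j\varpi^{j-1}2^{3|\boldsymbol\nu|/2}n^{-1/4}.
$$
For $k\le A$, the number of indices with $|\boldsymbol\nu|=k$ is $\binom{k+j-1}{j-1}\le(2J)^{j-1}/(j-1)!$. Since $j^{j+1}/(j-1)!\le C^j$,
$$
|\mathsf N_j|_2\le C(C\varpi J)^{j-1}2^{3A/2}n^{-1/4}.
$$

Choose $c_*$ so that $C\varpi J\le1/2$, and sum over $j$. The theorem follows because $2^A\asymp d^{1/4}$. ∎

*Proof of Theorem 2.* Let $\|H\|_{(2s)}$ be the largest spectral norm of a principal $2s\times2s$ submatrix of $H$. Apply Propositions 6 and 7 to every subvector of dimension $2s$, with $q=4s\log p$. Condition (7) holds by A5. The maximum over subvectors costs a factor $\binom p{2s}^{1/q}\le\sqrt e$. Thus
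$$
\big|\,\|\widehat\Gamma^0-\Gamma\|_{(2s)}\big|_4\le C\sqrt{s\log p}\;n^{-1/4},\qquad \big|\,\|\bar\Gamma_M-\Gamma\|_{(2s)}\big|_2\le C\sqrt{s\log p/M},
$$
and the maximum of the variables $\xi$ has bounded second moment.

Let $w_*$ maximize $\Phi(\cdot,\Gamma)$ over $\mathcal W$, and put $H=\widehat w\widehat w^\top-w_*w_*^\top$. The eigengap in F4, or the bound $\Gamma\succeq c_0I$ in F5, gives the first inequality in
$$
c\|H\|_F^2\le T(\Gamma)-\Phi(\widehat w,\Gamma)\le|\langle H,\widehat\Gamma^0-\Gamma\rangle|\le\sqrt2\,\|H\|_F\|\widehat\Gamma^0-\Gamma\|_{(2s)}.
$$
The second follows from the definition of $\widehat w$. The third holds because $H$ has rank at most two and involves at most $2s$ coordinates. Hence $|T(\Gamma)-\Phi(\widehat w,\Gamma)|_2\le Cs\log p/\sqrt n$.

Finally, $\widehat T-\Phi(\widehat w,\Gamma)=\pm\widehat w^\top(\widehat\Gamma_M-\Gamma)\widehat w$. The errors used in $\widehat\Gamma_M$ are independent of $(X,\widehat w)$. Applying Proposition 7 conditionally, we get
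$$
|\widehat T-\Phi(\widehat w,\Gamma)|_2\le C\sqrt{s\log p/M}+CM^{3/2}/n\le C(s\log p)^{3/8}n^{-1/4}. \qquad\blacksquare
$$

### 5.2. Proofs of Proposition 4 and Theorem 5

*Proof of Proposition 4.*

*Step 1: Construct the process.* Let $\omega_1,\dots,\omega_M$ be orthonormal functions supported in $[0,t_*]$. Take independent Brownian motions $B^0,B',B^2$ that are independent of the triple $(\Sigma,Z,\Lambda)$. Put
$$
B^1_t=B'_t+\sum_{b=1}^M\Big(\Sigma^{-1/2}Z_b-\int\omega_b\,dB'\Big)\int_0^t\omega_b(x)\,dx .
$$
This replaces $M$ Gaussian coordinates of $B'$ by independent copies. So $B^1$ is a Brownian motion independent of $\Sigma$, and its increments after $t_*$ are those of $B'$.

Let $\mathcal F_t$ be generated by $\Sigma$, by $B^0,B^1,B^2$ up to time $t$ and, when $t\ge t_*$, by $\Lambda$. By the two properties just noted, $(B^0,B^1,B^2)$ is a Brownian motion for this filtration, and hence for its usual augmentation. Set $X(0)=0$ and
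$$
dX=\sqrt\theta\,dB^0+\sqrt{\theta g_1(t)}\,\Sigma^{1/2}dB^1+\sqrt{g_2(t)}\,(\Lambda-2\theta I)^{1/2}dB^2 .
$$
The integrands are continuous and adapted, and $X$ has volatility (6). By Lévy's theorem, $B=\int\gamma^{-1/2}dX$ is a Brownian motion, so $X$ has the form (1). Add independent $N(0,\kappa^2I)$ errors. Conditioning on the $\mathcal F_0$-event $\{\|\Sigma-I\|\le\eta\}$ gives a model in $\mathcal P(\mathcal G)$.

*Step 2: Find the conditional law of the data.* Let $\varphi_\ell=\sqrt{\theta g_1}\,1_{[0,t_\ell]}$. Let $\Pi$ be the projection in $L^2[0,1]$ onto the orthogonal complement of the $\omega_b$. Given the triple, the data are Gaussian, with a mean that depends only on $Z$. Their covariance matrix is
$$
K\otimes\Sigma+\Psi(\Lambda)+\kappa^2I,\qquad K_{\ell\ell'}=\int(\Pi\varphi_\ell)(\Pi\varphi_{\ell'}),
$$
where $\Psi(\Lambda)\succeq0$ is the contribution of $B^0$ and $B^2$.

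Divide $[0,t_*]$ into $M$ equal intervals, and take $\omega_b$ proportional to $\sqrt{g_1}$ on the $b$th interval and zero elsewhere. Then $\Pi\varphi_\ell=0$ if $t_\ell\ge t_*$. Otherwise $\Pi\varphi_\ell$ is supported in the interval containing $t_\ell$, and its squared norm is at most $C/M$. So $K$ has at most $M(n/M+1)^2$ nonzero entries, each bounded by $C/M$. Therefore $\|K\|_F\le CnM^{-3/2}$.

*Step 3: Bound the affinity.* Consider two normal laws with a common mean and covariances $V_0,V_1\succeq\kappa^2I$. Their two Kullback–Leibler divergences add up to
$$
\tfrac12\operatorname{tr}\big[V_0^{-1}(V_1-V_0)V_1^{-1}(V_1-V_0)\big]\le\frac{\|V_1-V_0\|_F^2}{2\kappa^4}.
$$
Generate data $Y^i$ from the $i$th triple, using Brownian motions and errors independent of both triples, and condition on both triples. On $\mathcal E$, Pinsker's inequality bounds the total variation distance between the two conditional laws by
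$$
\frac{\|K\|_F\|\Sigma_1-\Sigma_0\|_F}{2\kappa^2}\le\frac12,
$$
provided $c_4$ is small.

The values $T(\Gamma_i)$ are fixed by the conditioning and differ by at least $2\delta$. So the conditional probabilities of the two events $\{|\check T(Y^i)-T(\Gamma_i)|\ge\delta\}$ add up to at least $1/2$. For one value of $i$,
$$
P\big(|\check T(Y^i)-T(\Gamma_i)|\ge\delta,\ \|\Sigma_i-I\|\le\eta\big)\ge P(\mathcal E)/4 .
$$
Conditioning as in Step 1 proves the first claim.

For an $M$-compressed estimator, choose the $\omega_b$ so that their span contains the $M$ functions $\sum_\ell w_{b\ell}\varphi_\ell$. The conditional law of the compressed data then depends only on $(Z,\Lambda)$, and the total variation distance is zero when $Z^0=Z^1$. ∎

*Proof of Theorem 5.* Discard matrices so that $N=\lceil e^{\upsilon d}\rceil$. Then $\log N\asymp d$. Write $\nabla_k=\nabla T(\Lambda_k)$, and let $\sqrt n\le M\le n$.

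*Step 1: Couple two Gaussian matrices.* Let $G_0$ be a $p\times p$ standard Gaussian matrix, and let $k^*$ maximize $\langle\nabla_k,G_0\rangle$. Sudakov's inequality [Vershynin (2018), Section 7.4] and A6 give
$$
E\langle\nabla_{k^*},G_0\rangle\ge c\upsilon\sqrt{\log N}\ge c\sqrt d .
$$

Talagrand (1996) proved that a law with relative entropy $H$ with respect to the standard Gaussian law can be coupled with it at mean squared distance at most $2H$. The law of $G_0$ given $k^*=k$ has relative entropy $-\log P(k^*=k)$. Coupling separately for each $k$, we obtain a standard Gaussian matrix $G_1$, independent of $k^*$, such that $\Xi=G_0-G_1$ satisfies $E\|\Xi\|_F^2\le2\log N$.

Put $\zeta=\langle\nabla_{k^*},\Xi\rangle$. By independence, $E\langle\nabla_{k^*},G_1\rangle=0$. Hence $E\zeta\ge c\sqrt d$, and $E\zeta^2\le Cd$ by A3. The Cauchy–Schwarz inequality gives $P(\zeta\ge E\zeta/2)\ge(E\zeta)^2/(4E\zeta^2)$. Together with Markov's inequality, this yields
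$$
P\big(\zeta\ge c\sqrt d,\ \|\Xi\|_F\le C\sqrt d\big)\ge c. \tag{9}
$$

*Step 2: Construct the triples.* Suppose that $\Sigma^{-1}$ has the Wishart law $W_p(M,I/M)$ and that, given $\Sigma$, the $Z_b$ are i.i.d. $N(0,\Sigma)$. Put $S=MI+\sum_bZ_bZ_b^\top$. The conditional law of $\Sigma^{-1}$ given $Z$ is $W_p(2M,S^{-1})$. So the same joint law results if we draw $Z$ from its marginal law, draw $W\sim W_p(2M,I)$ independently, and set $\Sigma=S^{1/2}W^{-1}S^{1/2}$.

Let $R$ be the symmetric square root of a $W_p(2M,I)$ matrix, and let $W'\sim W_p(2M-p,I)$. Take $Z$, $R$, $W'$ and $(G_0,G_1)$ independent. Define
$$
W_i=\tfrac12\big[(R+G_i)(R+G_i)^\top+W'\big],\qquad \Sigma_i=S^{1/2}W_i^{-1}S^{1/2},\qquad \Lambda=\Lambda_{k^*}.
$$
Each $W_i$ has law $W_p(2M,I)$. Indeed, this is the law of $\frac12(Q+Q')(Q+Q')^\top$ for independent $p\times2M$ standard Gaussian matrices $Q,Q'$. Multiplying on the right by an orthogonal matrix that depends on $Q$ turns $Q$ into $((QQ^\top)^{1/2},0)$ and leaves $Q'$ standard Gaussian and independent of $Q$.

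Thus both triples $(\Sigma_i,Z,\Lambda)$ are admissible, and they share the same $Z$.

*Step 3: Separate the two values.* By A4, $p/M\to0$ uniformly as $n\to\infty$. By the usual singular value bounds for Gaussian matrices, each of $S/(2M)$, $W_i/(2M)$ and $(R+G_i)/\sqrt{2M}$ equals $I+o_P(1)$ in spectral norm. The same is then true of $\Sigma_i$. We also have the identities
$$
2(W_0-W_1)=\Xi(R+G_0)^\top+(R+G_1)\Xi^\top,
$$
$$
\Sigma_1-\Sigma_0=S^{1/2}W_1^{-1}(W_0-W_1)W_0^{-1}S^{1/2}.
$$
They imply
$$
\big\|\sqrt{8M}\,(\Sigma_1-\Sigma_0)-\Xi-\Xi^\top\big\|_F=o_P(1)\,\|\Xi\|_F. \tag{10}
$$
By A3 and Cauchy's estimate, $\|\nabla T(\Lambda+H)-\nabla T(\Lambda)\|_F\le C\|H\|$ for $\|H\|\le\rho/2$. Integrating the gradient along the segment from $\Gamma_0$ to $\Gamma_1$ gives
$$
T(\Gamma_1)-T(\Gamma_0)=\frac{\theta}{\sqrt{2M}}\big(\zeta+o_P(1)\|\Xi\|_F\big). \tag{11}
$$

*Step 4: Obtain the lower bound.* By (9)–(11), with probability at least $c$,
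$$
\max_i\|\Sigma_i-I\|\le\upsilon,\qquad T(\Gamma_1)-T(\Gamma_0)\ge c\sqrt{d/M},\qquad \|\Sigma_1-\Sigma_0\|_F\le C\sqrt{d/M}.
$$
Proposition 4 with $\eta=\upsilon$ proves the claim for compressed estimators.

For general estimators take $M=\lceil C_1\sqrt n\,d^{1/4}\rceil$, which is at most $n$ by A4. If $C_1$ is large, then $C\sqrt{d/M}\le c_4M^{3/2}/n$. Proposition 4 then applies with $\delta\asymp d^{3/8}n^{-1/4}$. The matching upper bound on $\mathcal R$ is Theorem 1. ∎

### 5.3. Proof of Theorem 3

*Part (a).* By Theorem 5, it suffices to verify A3 and A6 with the values (5).

For A3 in F1, take $\rho=c_0/4$, $\Gamma\in\mathcal G$ and $\|\Theta-\Gamma\|<\rho$. On the contour at distance $c_0/2$ from $[\lambda_r,\lambda_1]$, the resolvent of $\Theta$ has norm at most $4/c_0$. The Riesz projection $P(\Theta)$ therefore has rank $r$ and bounded norm. It corresponds to the $r$ eigenvalues of $\Theta$ with the largest real parts, so it does not depend on the choice of $\Gamma$. The extension $T(\Theta)=r^{-1}\operatorname{tr}(\Theta P(\Theta))$ is holomorphic, with gradient $P(\Theta)/r$.

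In F2 and F3, take a fixed contour around $[c_0,c_2]$ within the domain of holomorphy of $f$, and take $\rho$ small. The gradients are
$$
\frac1pf'(\Theta)\qquad\text{and}\qquad\frac1{2\pi \mathrm i}\oint f(z)(z-\Theta)^{-1}uu^\top(z-\Theta)^{-1}dz .
$$
In all three problems $T$ is bounded, $\|\nabla T\|_F\le CL$, and the nuclear norm of $\nabla T$ is bounded. Since $E\|G\|\le2\sqrt p=2L\sqrt d$ and $d\ge p$, condition A3 holds.

For A6, use matrices $\Lambda=\alpha_1I+(\alpha_2-\alpha_1)P$ with $P$ an orthogonal projection. In F1 choose $\alpha_2-\alpha_1>c_0$. In F2 and F3 choose $\alpha_1>c_0$ with $a:=f'(\alpha_2)-f'(\alpha_1)\ne0$. These matrices lie in $\mathcal G$ together with a neighborhood of fixed radius.

For $r\le p/2$ there are at least $e^{r(p-r)}$ projections of rank $r$ at mutual Frobenius distance at least $c\sqrt r$ [Pajor (1998)]. This proves A6 in F1, where $\nabla T(\Lambda)=P/r$. With $r=\lfloor p/2\rfloor$ it proves A6 in F2, where $\nabla T(\Lambda)=(f'(\alpha_1)I+aP)/p$.

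In F3 take $P=(u+v)(u+v)^\top/2$ for a unit vector $v\perp u$. Then $Pu=(u+v)/2$ and $(I-P)u=(u-v)/2$, and the contour formula gives
$$
(I-uu^\top)\nabla T(\Lambda)u=av/4 .
$$
The unit sphere of $u^\perp$ contains $2^{p-1}$ points at mutual distance at least $c$. This proves A6 in F3.

*Part (c).* The inverse of the matrix $(\min(t_\ell,t_{\ell'}))$ is tridiagonal, with eigenvalues
$$
x_l=4n\sin^2\frac{(2l-1)\pi}{4n+2}\asymp\frac{l^2}n .
$$
As in Tao, Wang and Zhou (2013, Section 4.1), an invertible linear map turns the data of the constant volatility submodel into independent vectors
$$
Y_l^*\sim N(0,\Gamma+\kappa^2x_lI),\qquad l=1,\dots,n. \tag{12}
$$
For $l\le M_0$ these covariances are bounded, and $Y_l^*Y_l^{*\top}-\kappa^2x_lI$ is unbiased for $\Gamma$. Average half of these matrices to form the pilot. For order $j$, split the other half into $j$ nearly equal groups.

Each group average has variance at most $Cj\|H\|_F^2/\sqrt n$ in direction $H$. By Bernstein's inequality and a net argument, its $|\cdot|_q$ error is at most $C\sqrt{j(p+q)}\,n^{-1/4}$ when $j(p+q)\le C\sqrt n$. Use these averages in (3) with $A=0$, and with $j=1$ in (4). The proofs of Theorems 1 and 2 then apply with $\Gamma$ in place of $\bar\Gamma_M$. The sampling error terms vanish, and the remaining terms give the stated bounds.

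*Part (b).* The upper bound is Theorem 2. For the lower bound we use a chi-square calculation of the kind in Cai and Zhou (2012). Put $k=s-1$. Let $v$ be uniform on the vectors with $v_1=0$ that have $k$ entries equal to $k^{-1/2}$ and all others zero. Put $H_v=e_1v^\top+ve_1^\top$, where $e_1$ is the first basis vector.

Let $q_v$ be the centered normal density with covariance $\operatorname{diag}(y,z,\dots,z)+\delta H_v$, and let $q_0$ be the density for $\delta=0$. For $\delta^2\le yz/2$, Gaussian integration gives
$$
\int\frac{q_vq_{v'}}{q_0}=\det\Big(I-\frac{\delta^2H_vH_{v'}}{yz}\Big)^{-1/2}=\Big(1-\frac{\delta^2v^\top v'}{yz}\Big)^{-1}\le\exp\Big(\frac{2\delta^2v^\top v'}{yz}\Big).
$$
Now take independent observations with parameters $(y_l,z_l)$, and put $\Omega=\delta^2\sum_l(y_lz_l)^{-1}$. For independent $v,v'$, the overlap $kv^\top v'$ is hypergeometric. Its moment generating function is bounded by the binomial one [Hoeffding (1963), Theorem 4]. So the chi-square divergence of the mixture over $v$ from the null law satisfies
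$$
1+\chi^2\le E\,e^{2\Omega v^\top v'}\le\exp\Big\{\frac{k^2}{p-1}\big(e^{2\Omega/k}-1\big)\Big\}.
$$
Since $k\le p^\beta$ with $\beta<1/2$, there is $c_5>0$ such that
$$
\Omega\le c_5\,s\log p\quad\Longrightarrow\quad\text{the total variation distance is at most }1/2. \tag{13}
$$

Choose $\alpha_2-\alpha_1>c_0$ in F4 and $\alpha_1>c_0$ in F5. For the first term of the rate, take $M$ as in (4) and $\delta=c\sqrt{s\log p/M}$ with $c$ small. Put $w_\pm=(e_1\pm v)/\sqrt2$ and
$$
\Sigma_0=I,\qquad \Sigma_1=I+\delta H_v,\qquad \Lambda=\alpha_1I+(\alpha_2-\alpha_1)w_+w_+^\top .
$$
Given $v$, draw $Z^1$ from $N(0,\Sigma_1)^{\otimes M}$. By (13), maximal coupling gives $Z^0\sim N(0,I)^{\otimes M}$ on the same space with $P(Z^0=Z^1)\ge1/2$. Both triples are admissible, and $\|\Sigma_1-\Sigma_0\|_F=\sqrt2\,\delta\le c_4M^{3/2}/n$.

Because $H_v=w_+w_+^\top-w_-w_-^\top$, the matrix $\Gamma_1$ has eigenvalues $\alpha_2+\theta\delta$ at $w_+$, $\alpha_1-\theta\delta$ at $w_-$, and $\alpha_1$ elsewhere. Both $\Gamma_i$ lie in $\mathcal G$, and they are diagonal outside one $s\times s$ block. Their largest eigenvalues differ by $\theta\delta$. Also
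$$
(\Gamma_1^{-1})_{11}=\frac12\Big(\frac1{\alpha_2+\theta\delta}+\frac1{\alpha_1-\theta\delta}\Big)\ge(\Gamma_0^{-1})_{11}+\frac{\theta\delta}2\big(\alpha_1^{-2}-\alpha_2^{-2}\big).
$$
Proposition 4 with $\eta=1$ gives $\mathcal R\ge c\delta\ge c(s\log p)^{3/8}n^{-1/4}$.

For the second term, use constant volatility. Compare $\Gamma^\circ=\operatorname{diag}(\alpha_2,\alpha_1,\dots,\alpha_1)$ with $\Gamma^\circ+\delta H_v$, where now $\delta^2=cs\log p/\sqrt n$. These matrices lie in $\mathcal G$ for small $c$. In (12) we have $\sum_l(\alpha_1+\kappa^2x_l)^{-2}\le C\sqrt n$, so (13) applies.

On the span of $e_1$ and $v$, the perturbed matrix has diagonal entries $\alpha_2,\alpha_1$ and off-diagonal entry $\delta$. Both functionals therefore exceed their values at $\Gamma^\circ$ by at least $c\delta^2$. Le Cam's method gives $\mathcal R\ge cs\log p/\sqrt n$. ∎

## Appendix: Proofs of Propositions 6 and 7

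Write $\bar\Gamma_M=\operatorname{sym}(\bar U\bar V^\top)$, where the columns of $\bar U$ and $\bar V$ are the two differences in (2), computed from $X$.

### A.1. Proof of Proposition 6

Let $F_b(t)$ be the fraction of the times of $\tau$ in $I_b$ that are at least $t$, and define $F_b'$ from $\tau'$. The columns are $\bar U_b=\int\phi_b\,dX$ and $\bar V_b=\int\psi_b\,dX$, where
$$
\phi_b=F_{b+1}-F_b,\qquad \psi_b=F'_{b+2}-F'_{b-1}.
$$
Both functions take values in $[0,1]$. The function $\phi_b$ vanishes outside $I_b\cup I_{b+1}$. The function $\psi_b$ equals one on that set and vanishes outside $I_{b-1}\cup\dots\cup I_{b+2}$. Hence $\chi:=\sum_b\phi_b\psi_b=F_{M-1}-F_2$ lies in $[0,1]$ and equals one outside a set of length $4/M$. It follows that $\Gamma-\int\chi\gamma\,dt$ has spectral norm at most $C/M$ and Frobenius norm at most $C\sqrt p/M\le CM^{-1/2}$.

*The spectral norm.* Assume first that $\mu=0$. Let $f_b,f_b^*$, $b\le M$, be nonrandom functions bounded by $2$ and supported within distance $5/M$ of $b/M$. We claim that, for all $q\ge1$,
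$$
\Big|\sum_b\Big\{\int f_b\,dX\Big(\int f_b^*\,dX\Big)^{\!\top}-\int f_bf_b^*\gamma\,dt\Big\}\Big|_q\le C\Big(\sqrt{\frac{p+q}M}+\frac{p+q}M\Big). \tag{14}
$$
Multiply the $b$th summand by fixed unit vectors on both sides, and condition on the past at time $\max(0,(b-5)/M)$. By Itô's isometry the result has mean zero. Its $k$th absolute moment is at most $k!(C/M)^k$, because both stochastic integrals have quadratic variation at most $C/M$.

Within each residue class of $b$ modulo $10$, these terms are martingale differences. Bernstein's inequality bounds their total by $C(\sqrt{x/M}+x/M)$ with probability at least $1-20e^{-x}$. A union bound over two $1/4$-nets of size at most $9^p$, followed by integration in $x$, proves (14).

Taking $f_b=\phi_b$ and $f_b^*=\psi_b$ proves the first assertion. Taking $f_b^*=f_b$ shows that the matrix with columns $\int f_b\,dX$ has bounded $|\cdot|_{2q}$ norm when $p+q\le CM$. In particular,
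$$
|\bar U|_q+|\bar V|_q\le C. \tag{15}
$$

*The seminorm.* For real symmetric $H$, Itô's formula gives $\langle H,\bar\Gamma_M-\int\chi\gamma\,dt\rangle=N_1(H)$, where
$$
N_t(H)=\int_0^t(Hy_x)^\top dX(x),\qquad y_t=\sum_b\Big\{\psi_b(t)\int_0^t\phi_b\,dX+\phi_b(t)\int_0^t\psi_b\,dX\Big\}.
$$
Put $Q_t=M\|\int_0^ty_xy_x^\top dx\|$. The quadratic variation of $N(H)$ at time $t$ is at most $c_2\|H\|_F^2Q_t/M$.

Each $y_t$ is the integral against $dX$ of a nonrandom function bounded by $2$ and supported in $[t-3/M,t]$. For $x\in[0,1/M]$, let $\mathbf y_x$ be the matrix with columns $y_{x+(b-1)/M}$, $b\le M$. By (14), $|\mathbf y_x|_{16}\le C$. Since $Q_1\le M\int_0^{1/M}\|\mathbf y_x\|^2dx$, Minkowski's inequality gives $|Q_1|_8\le C$.

We use Talagrand's comparison inequality [Vershynin (2018), Section 8.6]. It implies that if a random linear form $N$ satisfies $Ee^{N(H)}\le e^{K^2\|H\|_F^2}$ for all $H$, then for every bounded set $\mathcal D$,
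$$
\Big|\sup_{H\in\mathcal D}|N(H)|\Big|_8\le CK\,E\sup_{H\in\mathcal D}|\langle H,G\rangle| .
$$
Let $\mathcal D$ consist of the real and imaginary parts of $\nabla T(\Theta)$, $\Theta\in\mathcal G_\rho$. If $N_t$ is stopped when $Q_t$ reaches $2^k$, the exponential martingale inequality verifies the hypothesis with $K=C2^{k/2}M^{-1/2}$.

Decompose according to the smallest $k\ge0$ with $Q_1<2^k$. On that event the stopping has no effect, and its probability is at most $C2^{-8k}$. The Cauchy–Schwarz inequality and A3 give
$$
\Big|\sup_{H\in\mathcal D}|N_1(H)|\Big|_4\le C\sqrt{d/M}\,\sum_{k\ge0}2^{k/2}2^{-k}\le C\sqrt{d/M}.
$$
With the Frobenius bound on $\Gamma-\int\chi\gamma\,dt$, this proves the second assertion.

*The drift.* A drift changes $\bar U$ and $\bar V$ by matrices of Frobenius norm at most $Cc_1\sqrt{p/M}$. So (15) remains true, and the Frobenius norm of the change in $\bar\Gamma_M$ has $|\cdot|_q$ norm at most $Cc_1\sqrt{p/M}$. Both assertions persist, the second because $d\ge p$ or $c_1=0$. ∎

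### A.2. Proof of Proposition 7

Let $U^\varepsilon,V^\varepsilon$ be the matrices of differences in (2), computed from the errors. Then $X$, $U^\varepsilon$ and $V^\varepsilon$ are independent. Put $\omega^2=hM/n$, so that $M\omega^2\ge1$.

Each block average involves at least $c/\omega^2$ independent errors, and it enters at most two columns. By A1, for every real matrix $Q$,
$$
E\,e^{\langle Q,U^\varepsilon\rangle}\le e^{C\omega^2\|Q\|_F^2},\qquad E\,e^{\langle Q,V^\varepsilon\rangle}\le e^{C\omega^2\|Q\|_F^2}. \tag{16}
$$
Nets of the unit spheres of the row and column spaces give $|V^\varepsilon|_q\le C\omega\sqrt{M+p+q}$. By (15), the matrix $V=\bar V+V^\varepsilon$ thus satisfies $|V|_q\le C\omega\sqrt M$. We have
$$
\widehat\Gamma_M-\bar\Gamma_M=\operatorname{sym}\big(U^\varepsilon V^\top+\bar U(V^\varepsilon)^\top\big).
$$

Given $V$ and unit vectors $x,y\in\mathbb R^p$, the variable $x^\top U^\varepsilon V^\top y$ is sub-Gaussian with scale $C\omega\|V\|$, by (16). Two nets in $\mathbb R^p$ give
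$$
|U^\varepsilon V^\top|_q\le C\omega\sqrt{p+q}\,|V|_q\le C\sqrt{p+q}\,\omega^2\sqrt M .
$$
The second product is bounded in the same way, conditionally on $X$. Since $\omega^2\sqrt M=hM^{3/2}/n$, the first assertion follows.

For symmetric $H$,
$$
\langle H,\widehat\Gamma_M-\bar\Gamma_M\rangle=\langle HV,U^\varepsilon\rangle+\langle H\bar U,V^\varepsilon\rangle .
$$
By (16), its second moment given $X$ is at most $C\omega^2\|H\|_F^2(\|\bar U\|^2+\|\bar V\|^2+M\omega^2)$. The second assertion follows with $\xi=C(1+\|\bar U\|+\|\bar V\|)$ and (15). ∎
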